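# Large-Population Complexity of Hypervolume Selection on Sphere Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On one sphere function in fixed dimension, the convergence rate of a comparison-based evolution strategy grows at most logarithmically with the offspring size λ. Teytaud proposed to use the same VC-type arguments for improving his multiobjective lower bounds when λ is large. We determine how far this is possible when selection keeps μ points of exactly maximal hypervolume, and the algorithm is told only which points were kept.

The task is to approximate the whole Pareto set of $d$ sphere functions with affinely independent optima, in fixed dimension $N\ge d$. For μ above a constant and $\lambda\ge2\mu$, the best asymptotic rate of a $(\mu,\lambda)$-strategy is $\Theta(\log\mu\log\lambda)$ for two objectives and $\Theta(\mu\log(\lambda/\mu))$ for four or more. For three objectives it is $\Theta(\sqrt\mu\log\lambda)$, provided that $\lambda\ge\mu^{1+c}$ for a fixed $c>0$. From four objectives on, Teytaud's bound is therefore optimal within an absolute constant, and the speed-up can be linear in λ however large λ is. The upper bounds use exact arithmetic and an initial phase whose length depends on μ and λ.

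## Categories and Subject Descriptors

G.1.6 [**Optimization**]: Global Optimization

## General Terms

Theory

## 1. INTRODUCTION

Branching factor arguments [14] bound the speed of an evolutionary algorithm by counting the possible outcomes of its selection step. Selecting μ points among λ has at most $\binom\lambda\mu$ outcomes, which leaves room for a speed-up linear in λ. [5] has shown that only polynomially many outcomes occur on the sphere function in fixed dimension. The speed-up is then at most logarithmic.

[13] has studied $d$ sphere functions in dimension $N$, with selection by an arbitrary function of the fitness values. It proves that $\Omega(Nd\log(1/\varepsilon)/\log\binom\lambda\mu)$ iterations are needed for approximating the Pareto set within ε. Its upper bounds do not improve with λ, and it leaves as further work a sharper lower bound for large λ, along the lines of [5].

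We answer this question for selection by the hypervolume indicator [15, 1], in the exact form considered in [3]. With two or three objectives, the bound of [13] can be strongly improved, though not to a logarithmic speed-up. With four or more it cannot be improved beyond a constant factor, for $\lambda\ge2\mu$ and μ large enough. For instance, for fixed $N$ and $\mu=\lfloor\sqrt\lambda\rfloor$, the best asymptotic rates with two, three and at least four objectives are of order

$$\log^2\lambda,\qquad\lambda^{1/4}\log\lambda,\qquad\lambda^{1/2}\log\lambda .$$

The proofs count the optimal subsets that appear when one parameter varies. The closest earlier results concern other problems. Parametric shortest paths have $n^{\Theta(\log n)}$ breakpoints in the worst case [7, 4, 11], even in planar graphs [6]. We borrow the divide-and-conquer count of [7] and, for two objectives, the mirrored recursion of [4, 11]. [2] has shown that hypervolume subset selection in dimension three is NP-hard, and solvable in time $\lambda^{O(\sqrt\mu)}$. We borrow its use of planar separators and its triangular point set.

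Section 2 defines the algorithms and Section 3 recalls the branching factor bound. Section 4 proves the new lower bounds and collects the results in Table 1. Section 5 constructs the corresponding algorithms. Section 6 discusses the limitations.

## 2. HYPERVOLUME-BASED ALGORITHMS OF TYPE (μ, λ) AND (μ + λ)

Let $N\ge d\ge2$. An *instance* is a tuple $a=(a_1,\dots,a_d)$ of affinely independent points of $(0,1)^N$. Its objectives $f_i(x)=\|x-a_i\|^2$ are minimized on $D=[0,1]^N$. Its Pareto set $P(a)$ is the convex hull of the $a_i$. Throughout, $\mathcal F$ is an arbitrary compact set of instances with non-empty interior.

Fix a reference point $r$ with all $r_i>N$. The hypervolume of a finite set $S\subset D$ is

$$HV(S)=\operatorname{vol}\bigcup_{x\in S}\ \prod_{i=1}^d[f_i(x),r_i].$$

Algorithm 1 is the selection-based framework of [13] with this criterion. Its functions are arbitrary measurable maps, and only the selection step has access to fitness values. Ties are broken by a fixed order on sets of indices.

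> **Algorithm 1.** Hypervolume-based $(\mu,\lambda)$-ES (resp. $(\mu+\lambda)$-ES).
>
> Initialize an internal state from a random seed. Then repeat:
> 1. **Generation:** compute λ distinct points of $D$ from the state. They form the population $E$ (resp. together with the points selected at the previous iteration).
> 2. **Selection:** receive the indices of a μ-subset of $E$ with maximal $HV$.
> 3. **Update** the state from these indices, and propose a compact set as an approximation of $P(a)$.

The runtime $n_\varepsilon$ is the first iteration from which on, for every $a\in\mathcal F$, each proposal is within Hausdorff distance ε of $P(a)$ with probability at least $1/2$. The *rate* is $\liminf_{\varepsilon\to0}\log(1/\varepsilon)/n_\varepsilon$.

Inequalities between vectors are coordinatewise, $e_i$ is the $i$-th unit vector, and $\mathbf 1=(1,\dots,1)$.

## 3. COMPLEXITY LOWER BOUNDS

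We need the bound of [14] in a form that ignores null sets of instances.

**Theorem 1 (branching factor bound).** *Let ν be a probability distribution on $\mathcal F$. Assume that, for each population, the selection step takes at most $K$ values outside a ν-null set. Assume also that each compact set is within ε of $P(a)$ with ν-probability at most $c\varepsilon^z$. Then*

$$n_\varepsilon\ge\frac{z\log(1/\varepsilon)-\log(2c)}{\log K}.$$

**Proof:** Fix the seed. Outside a null set, there are at most $K^n$ histories of length $n$, hence at most $K^n$ proposals at iteration $n$. The probability of success is at most $K^nc\varepsilon^z$. Average over the seed. □

## 4. RESULTS FOR HYPERVOLUME SELECTION

Section 4.1 chooses ν, Section 4.2 bounds $K$, and Section 4.3 derives the runtime bounds.

### 4.1 Two distributions of instances

Take a small ball in $\mathcal F$. For each $i$ there are $N$ linearly independent directions in which $a_i$ is the extreme vertex of $P(a)$, for all $a$ in this ball. Sets at Hausdorff distance at most ε have support functions within ε of each other. So a successful proposal confines each $a_i$ to a set of diameter $O(\varepsilon)$.

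Theorem 1 therefore applies with $z=Nd$ to the uniform distribution on the ball. It applies with $z=1$ to the uniform distribution on a segment of the ball along which only $a_1$ moves. We parametrize this segment affinely by $t$.

### 4.2 The branching factor along a segment

Let $d\in\{2,3\}$. Let $E$ consist of $\ell\ge2$ points of $\{1,\dots,\ell\}^d$, no two of which agree in any coordinate. A *pixel* is an element $z$ of $\{1,\dots,\ell\}^{d-1}$, viewed as a unit interval or square. Its *owner* in $S\subseteq E$ is the point with the largest last coordinate among the $p\in S$ with $(p_1,\dots,p_{d-1})\ge z$, if there is one.

**Lemma 1.** *For $1\le m\le\ell$ there is a family $\mathcal B_m$ of pairs $(R,C)$, with $R$ a set of pixels and $C\subseteq E$, such that:*

- *$\log|\mathcal B_m|$ is $O(\log\ell)$ for $d=2$, and $O(\sqrt m\log\ell)$ for $d=3$.*
- *For every $S\subseteq E$ with $|S|\le m$, there are $(R,C)\in\mathcal B_m$ and sets $S_1,S_2$ of size at most $2m/3$ with the following properties. The sets $C,S_1,S_2$ are disjoint subsets of $S$. The owners of pixels of $R$ lie in $C\cup S_1$, and the owners of the other pixels lie in $C\cup S_2$.*

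**Proof:** For $d=2$, the owners own consecutive intervals. Let $C$ consist of the median owner, if any, and let $R$ be the initial interval on its left.

For $d=3$, we first cut the square into at most $2m+1$ rectangles. Insert the points of $S$ by decreasing third coordinate, and keep the unowned region cut into vertical strips that reach the top of the square. To insert a point $p$ that owns some pixel, split the strip at abscissa $p_1$ if necessary. The strips on the left of $p_1$ that descend below height $p_2$ are consecutive. Cut them at that height, give the lower parts to $p$, and merge the upper parts. The total number of rectangles and strips grows by at most two.

Join two of the final rectangles, strips included, if they share a segment of positive length. This graph is planar, and the rectangles of each owner induce a connected subgraph. Give weight $1/m$ to one rectangle of each owner.

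The separator theorem [9] states that, in a planar graph with $v$ vertices and non-negative weights of total at most 1, one can remove $O(\sqrt v)$ vertices and split the others into two non-adjacent parts of weight at most $2/3$ each. Let $C$ be the owners of the removed rectangles. Every other owner lies entirely in one part, which defines $S_1$ and $S_2$. Let $R$ be the union of the first part.

Extend the vertical sides of the removed rectangles until they meet another removed rectangle or the boundary. This cuts the rest of the square into $O(\sqrt m)$ rectangles. Each is connected, so it is contained in $R$ or disjoint from it. Thus $(R,C)$ is described by $O(\sqrt m)$ integers in $[0,\ell]$. □

**Theorem 2.** *Let $2\le\mu\le\lambda$, and fix a population of size $\ell\le2\lambda$. Outside a finite subset of the segment, the selection step takes at most $K$ values, where*

$$\log K=O(\log\mu\log\lambda)\ \text{ for }d=2,\qquad\log K=O(\sqrt\mu\log\lambda)\ \text{ for }d=3.$$

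**Proof:** Each difference $f_1(x)-f_1(x')$ is affine in $t$. So the segment splits into at most $\ell^2$ intervals on which the rankings of the population by all objectives are constant. Permanent ties are ranked by index. Fix one such interval.

Replace each point by the ranks of its values $r_i-f_i(x)$. These values cut the objective space into cells $c\in\{1,\dots,\ell\}^d$, and a point $p$ covers the cells $c\le p$. The volume of a cell is a polynomial of degree at most 2 in $t$.

Let $G(A,F,m)$ be the maximum, over $|S|\le m$, of the volume covered by $F\cup S$ above a set $A$ of pixels. It is a function of $t$. For $m\ge1$,

$$G(A,F,m)=\max\big[G(A\cap R,F\cup C,m_1)+G(A\setminus R,F\cup C,m_2)\big],\tag{1}$$

where $(R,C)\in\mathcal B_m$, $m_1,m_2\le2m/3$, and $m_1+m_2+|C|\le m$. For "≥", take the union of $C$ and of two optimal sets on the right. For "≤", apply Lemma 1 to an optimal $S$: a cell covered by $S$ is covered by the owner of its pixel.

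For budgets at most $m$, let $k(m)$ be the largest number of polynomial pieces of such a function, and let $B_m$ be the largest number of terms in Eq. 1. The terms are simultaneously polynomial on each of at most $2B_mk(\lfloor2m/3\rfloor)$ intervals. On each interval, their maximum has at most $B_m^2$ pieces. Hence

$$k(0)=1,\qquad k(m)\le2B_m^3\,k(\lfloor2m/3\rfloor).$$

By Lemma 1, $\log k(\mu)$ satisfies the stated bounds.

On a piece of the optimal value, the hypervolume of each μ-subset is a single polynomial. It is optimal either everywhere on the piece or at finitely many points. So the selection is constant on the piece outside a finite set, and $K=\ell^2k(\mu)$ suffices. □

**Remark:** The crowding distance of NSGA-II [12] behaves as in the mono-objective case. On each of the $\ell^2$ intervals above, the fronts and the neighbours are fixed. Two crowding distances in a front then agree identically or at most once. So $K=O(\lambda^4)$ and the rate is $O(\log\lambda)$, for every $d$.

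### 4.3 Lower bound on the number of iterations

For $d=2,3$, combine Theorems 1 and 2 on the segment. For $d\ge4$, use the ball and $K\le\binom{\lambda+\mu}\mu$, as in [13]. For $\lambda\ge2\mu$, the logarithms of $\binom\lambda\mu$ and $\binom{\lambda+\mu}\mu$ are both $\Theta(\mu\log(\lambda/\mu))$. This proves the first row of Table 1.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Lower bound, $(\mu,\lambda)$ and $(\mu+\lambda)$ | $\dfrac1{\log\mu\log\lambda}$ | $\dfrac1{\sqrt\mu\log\lambda}$ | $\dfrac{Nd}{\mu\log(\lambda/\mu)}$ |
| Upper bound, $(\mu,\lambda)$ | $\dfrac N{\log\mu\log\lambda}$ | $\dfrac N{\sqrt\mu\log(\lambda/\mu)}$ | $\dfrac{Nd}{\mu\log(\lambda/\mu)}$ |

**Table 1: Bounds on $n_\varepsilon/\log(1/\varepsilon)$ as $\varepsilon\to0$, up to absolute constants. Here $\lambda\ge2\mu$ and $\mu\ge\max(\mu_0,2d)$, where $\mu_0$ is an absolute constant.**

## 5. UPPER BOUNDS ON THE COMPLEXITY

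This section proves the second row of Table 1.

**Theorem 3.** *Let $\lambda\ge2\mu$ and $\mu\ge\max(\mu_0,2d)$. Let $U$ be the entry of the second row of Table 1. There is a deterministic hypervolume-based $(\mu,\lambda)$-ES with*

$$n_\varepsilon\le C\,U\log(1/\varepsilon)+C'\qquad(0<\varepsilon<1),$$

*where $C$ is absolute and $C'$ depends only on $\mathcal F,r,\mu,\lambda$.*

We build point sets, called rulers, whose optimal subset reveals many digits of a small deformation (Sections 5.1–5.4). We then place the offspring so that their fitness vectors form a ruler, deformed by the current error of the algorithm (Section 5.5).

### 5.1 Rulers

It is convenient to maximize. A point $y\in\mathbb R^d$ *covers* the points $z\le y$. Let $H(S)$ be the volume covered by $S$ in the positive orthant. For $L\in[6,\infty]$, define the *tilt*

$$T_t\,y=y+t(1-y_1/L)\,e_d .$$

A *ruler* with $m$ *slots* and *resolution* $M$ consists of a finite set $Y\subset(0,1)^d$, a value of $L$, and $t_0\in(0,1]$, with the following property. For each $S\subseteq Y$ with $|S|\le m$, the values $t\in[-t_0,t_0]$ at which $S$ maximizes $H(T_tS)$ among such subsets form a set of diameter less than $2t_0/M$. The *excess* of the ruler is $|Y|-m$.

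This property is **robust**. As κ decreases to 0, the compact set of values $t$ at which $S$ is within κ of the maximum decreases to the set at which $S$ is optimal. So its diameter is also less than $2t_0/M$ for small κ.

In particular, $L=\infty$ can be replaced by a large finite value. Also, a ruler in dimension 4 gives one in every higher dimension: insert coordinates equal to $1/2$ before the last one.

Let $q\ge3$ be odd and $n\ge1$. A *digit* is an integer of absolute value less than $q/2$. The *test points* are the sums $\sum_{k=1}^nq^{-k}\tau_k$ with digits $\tau_k$. They are exactly the multiples of $q^{-n}$ in $[-\frac12,\frac12]$, and their digits are unique.

**Lemma 2.** *Let $p_1,\dots,p_m\in(0,1)^d$ be pairwise incomparable. Give slot $k$ a finite set $\Sigma_k$ of states. Give each state a point that depends on η and tends to $p_k$ as $\eta\downarrow0$. For $s\in\prod_k\Sigma_k$, let $Y_s$ be the corresponding set of $m$ points. Assume that, for some $c\ne0$ and uniformly in $|\tau|\le\frac12$,*

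$$H(T_{c\eta\tau}Y_s)=\mathrm{const}+\eta^2\Phi_\tau(s)+o(\eta^2),\tag{2}$$

*where "const" does not depend on $s$, and $\Phi_\tau(s)$ is affine in τ and independent of η. Assume that $\Phi_\tau$ has a unique maximizer at each test point, and that these maximizers are distinct.*

*Then, for small η, the points form a ruler with $m$ slots, resolution $q^n/2$, and excess at most $\sum_k(|\Sigma_k|-1)$.*

**Proof:** Each $p_k$ covers a positive volume that the others do not. For small η, an optimal subset therefore takes one point from each slot. Each $s$ maximizes $\Phi_\tau$ on a closed interval, possibly empty, that contains at most one test point. Its length is less than $2q^{-n}$. The robustness argument absorbs the error in Eq. 2. □

When $L=\infty$, the $p_k$ may be anywhere in the open positive orthant, since we can rescale. In that case, if $|t|$ is less than all last coordinates,

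$$H(T_tS)=H(S)+tV(S),$$

where $V(S)$ is the volume covered by the projection of $S$ on the first $d-1$ coordinates.

A term is called *unary* if it depends on the state of a single slot. In each construction, one spare coordinate lets us prescribe the unary terms. In Sections 5.2–5.4, asymptotic notation refers to $\eta\to0$.

### 5.2 Four objectives

We make selection maximize $2\tau X-X^2$ over the test points $X$. The square comes from the product of two areas.

**Proposition 1.** *For $d\ge4$ there is a ruler with $5n+2$ slots, excess at most $2nq$, and resolution $q^n/2$.*

**Proof:** Take $d=4$, $L=\infty$ and $W=n+2$. In the plane, let $Z_k=(k,W-k)$ for $1\le k\le n+1$. For $1\le k\le n$, let

$$Q_k=(k+\alpha_k,\ W-k-1+\beta_k),\qquad R_k=(k+\tfrac12,\ W-k).$$

Define $Q'_k$ in the same way from $\alpha'_k,\beta'_k$. These four parameters are close to $3/4$. The point $Q_k$ adds area $\alpha_k\beta_k$ in the $k$-th notch of the staircase $Z$.

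The slots are the fixed points $(Z_k,W,W+2)$, $(W+2,W,Z_k)$ and $(R_k,R_k)$, and the movable points

$$(Q_k,\ W,\ W+h_k),\qquad(W+h'_k,\ W,\ Q'_k),$$

with $h_k,h'_k$ close to 1. At the limiting values $3/4$ and 1, they are pairwise incomparable. Indeed, the $Z_k$ and $Q_k$ form an antichain that covers no $R_k$, the $R_k$ form an antichain, and each of the two staircase families has its own coordinate above $W$.

Let $\Omega$ be the part of $[0,W]^2$ not covered by the $Z_k$ and $Q_k$. Define $\Omega'$ in the same way with the $Q'_k$. In $[0,W]^4$, the two staircase families leave exactly $\Omega\times\Omega'$ uncovered. The points $R_k$ cover disjoint parts of Ω, of areas $(1-\beta_k)/2$. Adding the volume outside the cube gives

$$H=\mathrm{const}-|\Omega||\Omega'|+\tfrac14\sum_k(1-\beta_k)(1-\beta'_k)+W\sum_k(h_k\alpha_k\beta_k+h'_k\alpha'_k\beta'_k).$$

In the projection, $(W+2,W,n+1)$ covers everything relevant up to height $n+1$. Only the first staircase family reaches higher. So $V=\mathrm{const}+\sum_k\alpha_k\beta_k$.

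The states of the two movable slots of index $k$ are digits $s_k$ and $s'_k$. Set

$$\beta_k=\tfrac34+4\eta s_k,\qquad\alpha_k\beta_k=\tfrac9{16}+\eta q^{-k}s_k,\qquad X=\sum_kq^{-k}s_k,$$

and the same with primes. The non-unary part of $H$ is $\eta^2(-XX'+4\sum_ks_ks'_k)$. Choose $h_k=1+O(\eta)$, as a function of $s_k$, so that the unary term of its slot is $\mathrm{const}-2\eta^2s_k^2$. Do the same for $h'_k$. Then Eq. 2 holds with $c=2$ and

$$\Phi_\tau=2\tau X-XX'-2\sum_k(s_k-s'_k)^2 .$$

Since $|X|,|X'|,|\tau|\le\frac12$, this is negative when $s\ne s'$. When $s=s'$, it equals $\tau^2-(X-\tau)^2$. At a test point, the unique maximizer is thus given by the digits of τ. Apply Lemma 2. □

### 5.3 Three objectives

Here the interactions between slots are planar. Each digit is carried along a wire, and any two wires cross. The crossings store pairs of digits, as in grid tiling [10].

**Proposition 2.** *For $d=3$ there is a ruler with at most $6n^2$ slots, excess at most $2n^2q^2$, and resolution $q^n/2$.*

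**Proof:** Take $L=\infty$ and $W=3n+2$. The slots are the positive integer points $p$ with $p_1+p_2+p_3=W$. There are $\binom{3n+1}2\le6n^2$ of them. Two slots $p$ and $p'=p+e_i-e_j$, with $i\ne j$, are called *adjacent*. Below, $\sum_{\rm adj}$ runs once over each adjacent pair, with this meaning of $i$ and $j$.

Put $\theta=\eta^{3/4}$ and $\rho=W\theta$. We move $p$ to $p+\xi_p$, where

$$\xi_p=\theta\,(p_2,p_3,p_1)+\chi_p,\qquad\chi_p=\eta\zeta_p+h_pe_3 .$$

The vector $\zeta_p$ depends only on the state of $p$, and its coordinates sum to zero. The correction $h_p=O(\theta\eta)$ is chosen below. For small η, we have $\|\xi_p\|_\infty\le\rho<\frac12$.

**Expansion of the volume.** For $z$ in the positive orthant, let $c_i$ be the least positive integer with $z_i\le c_i+\rho$. Put $I=\{i:z_i>c_i-\rho\}$ and $g=W-c_1-c_2-c_3$. Slot $p$ can cover $z$ only if $p\ge c$. It certainly covers $z$ if $p\ge c+\sum_{i\in I}e_i$. There are four cases.

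- If $g<0$, then $z$ is never covered. If $g\ge\max(1,|I|)$, it is always covered.
- If $g=0$, only $p=c$ matters. It covers a volume $\prod_i(\sigma_{p,i}+\xi_{p,i})$ of such points, with constants $\sigma_{p,i}\in\{1,1-\rho\}$.
- The points with $g\in\{1,2\}$ and $|I|=3$ have total volume $O(\rho^3)$.
- There remain the tubes with $g=1$ and $I=\{i,j\}$, one for each adjacent pair $p=c+e_j$, $p'=c+e_i$.

In such a tube, $p$ covers $z$ exactly when $z_i\le c_i+\xi_{p,i}$, and $p'$ covers $z$ exactly when $z_j\le c_j+\xi_{p',j}$. The third candidate $p''=c+e_k$, with $k\notin I$, adds nothing. To see this, name the indices so that $j\equiv i+1\pmod3$. Then $\xi_{p'',i}=\xi_{p,i}-\theta+O(\eta)<\xi_{p,i}$, so $p$ covers whatever $p''$ covers in the tube.

Each tube has length $1-O(\rho)$. Therefore

$$H=\mathrm{const}+\sum_p\prod_i(\sigma_{p,i}+\xi_{p,i})-\sum_{\rm adj}(\rho-\xi_{p,i})(\rho-\xi_{p',j})+O(\rho^3).$$

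Since $\rho^3=o(\eta^2)$, this can be written

$$H=\mathrm{const}+\sum_p\psi_p(\chi_p)-\eta^2\sum_{\rm adj}\zeta_{p,i}\zeta_{p',j}+o(\eta^2),$$

where $\psi_p(0)=0$ and $\nabla\psi_p=\mathbf 1+O(\theta)$ on the ball of radius θ.

As $\zeta_p$ has zero sum, $\psi_p(\eta\zeta_p)=O(\theta\eta)$. By the intermediate value theorem, some $h_p=O(\theta\eta)$ makes $\psi_p(\chi_p)/\eta^2$ equal to any prescribed function of the state. Completing the squares, we obtain

$$H=\mathrm{const}+\eta^2\Big(\sum_p\phi_p-\tfrac12\sum_{\rm adj}(\zeta_{p,i}+\zeta_{p',j})^2\Big)+o(\eta^2)\tag{3}$$

with unary terms $\phi_p$ of our choice.

The projection is the perturbed unit staircase of the slots with $p_3=1$. The other slots add area $O(\rho^2)=o(\eta)$ at its inner corners. Thus

$$V=\mathrm{const}+\sum_{p_3=1}(\xi_{p,1}+\xi_{p,2})+o(\eta)=\mathrm{const}-\eta\sum_{p_3=1}\zeta_{p,3}+o(\eta).\tag{4}$$

**The wires.** For $1\le k\le l\le n$, the *active* slots are

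$$b(k,l)=(3n+1-k-2l,\ 2k+l,\ 1+l-k),\qquad w(k,l)=b(k,l)+e_1-e_2 .$$

All other slots have one state, with $\zeta=0$. The state of an active slot is a pair $(s,s')$ of digits, with $s=s'$ required when $k=l$. Put $u=q^{-l}s'$ and $v=\sqrt2\,q^{-k}s$, and set

$$\zeta_b=(-u-v,\ u,\ v),\qquad\zeta_w=(-v,\ u+v,\ -u).$$

The value of $p_2-p_3$ modulo 3 is $-1$ on the slots $b$ and $-2$ on the slots $w$. So the only adjacent active pairs are the following, whenever both slots are defined.

| Neighbour of $b(k,l)$ | Step | The square in Eq. 3 vanishes when |
|---|---|---|
| $w(k,l)$ | $e_1-e_2$ | the values of $u+v$ agree |
| $w(k+1,l)$ | $e_2-e_3$ | the values of $u$ agree |
| $w(k,l+1)$ | $e_3-e_1$ | the values of $v$ agree |

The squares involving an inactive slot are unary, and we cancel them through the $\phi_p$. Since $\sqrt2$ is irrational, $u+v$ determines the state. So the remaining squares all vanish exactly when there are digits $s_1,\dots,s_n$ such that $b(k,l)$ and $w(k,l)$ have state $(s_k,s_l)$ for all $k\le l$. Call these assignments *consistent*, and put $X=\sum_kq^{-k}s_k$.

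Let $\gamma>0$. Add to $\phi_{b(k,l)}$ the term $-\gamma q^{-k-l}ss'$, doubled if $k<l$. On a consistent assignment, these terms sum to $-\gamma X^2$. The active slots with $p_3=1$ are those with $k=l$, so Eq. 4 becomes $V=\mathrm{const}+\eta(1-\sqrt2)X+o(\eta)$.

With $t=2\gamma\eta\tau/(1-\sqrt2)$, Eq. 2 holds, and $\Phi_\tau=\gamma(2\tau X-X^2)$ on consistent assignments. On any other assignment, the squares cost at least a positive constant independent of γ, while the other terms are $O(\gamma)$. Fix γ small and apply Lemma 2. □

### 5.4 Two objectives

The slots now form a path, so a digit must be recomputed whenever it is needed.

**Proposition 3.** *For $d=2$ there is a ruler with $5^{n-1}+2$ slots, excess at most $2nq\,5^{n-1}$, and resolution $q^n/2$.*

**Proof:** A *chain* of length $J$ is a function of integer variables $s_0,\dots,s_J\in[-nq,nq]$ of the form

$$\Psi_\tau(s)=\sum_{k=1}^Jc_k(s_k-s_{k-1})^2+\sum_{k=0}^J(\alpha_ks_k^2+\tau\beta_ks_k),\qquad c_k>0 .$$

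**Computing the digits.** For $i=1,\dots,n$, we build a chain of length $J=5^{i-1}$ with the following property. At each test point τ, its minimizers are exactly the admissible translates $\pi+z\mathbf 1$ of one pattern π. This pattern satisfies $\pi_0=0$, $\pi_J=\tau_i$ and $|\pi_k|\le iq/2$, and it determines $\tau_1,\dots,\tau_i$.

Concatenate the following pieces, with consecutive pieces sharing their end variable:

1. for each $j<i$, chain $j$ followed by its mirror image;
2. one new link, from a variable $z$ to a variable $z'$;
3. again, for each $j<i$, chain $j$ followed by its mirror image.

The length is $1+4\sum_{j<i}5^{j-1}=5^{i-1}$. Let $z_j$ and $z'_j$ be the variables at which chain $j$ meets its mirror image, in parts 1 and 3 respectively. Multiply the costs of the old chains by a large constant, and add

$$(z'-z)^2-2q^i\tau(z'-z)+\sum_{j<i}q^{i-j}\big(z_j'^2-z'^2-z_j^2+z^2\big).\tag{5}$$

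The old chains can be minimized simultaneously, for instance with $z=0$ and $z'=\tau_i$. There are finitely many assignments and test points. So, if the constant is large enough, every minimizer minimizes each old chain. Then $z_j=z+\tau_j$ and $z'_j=z'+\tau_j$, and Eq. 5 equals

$$(z'-z-y)^2-y^2,\qquad y=q^i\Big(\tau-\sum_{j<i}q^{-j}\tau_j\Big).$$

Since $|y-\tau_i|<\frac12$, the minimum is reached exactly when $z'-z=\tau_i$. This completes the induction.

Let Ψ be chain $n$, with $s_0$ fixed to 0. Its minimizers at the test points are unique and distinct.

**Realization.** Take $L=6$. Define $b_k>0$ by $b_0=1$ and $b_{k-1}b_k=2c_k$. For a small $\gamma>0$, choose positive numbers $g_0,\dots,g_{J+1}$ with sum less than 1 and $g_k-g_{k+1}=\gamma\beta_k/b_k$. For $0\le k\le J+1$, slot $k$ is the point

$$x_k=\sum_{j\le k}g_j+\eta b_ks_k,\qquad y_k=\sum_{j\ge k}g_j-\eta b_ks_k+\eta^2h_k(s_k).$$

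The first and last slots are left unperturbed. With $x_{-1}=0$, we have $H=\sum_k(x_k-x_{k-1})y_k$. The terms of order η cancel, and

$$H=\mathrm{const}+\eta^2\sum_{k=1}^J\big(2c_ks_{k-1}s_k-b_k^2s_k^2+g_kh_k(s_k)\big)+O(\eta^3).$$

Choose the functions $h_k$ so that this sum equals $-\Psi_0(s)$. A small tilt preserves the order of the staircase, and adds

$$t\sum_k(x_k-x_{k-1})\Big(1-\frac{x_k}L\Big)=\mathrm{const}-\frac t{2L}\sum_k(x_k-x_{k-1})^2=\mathrm{const}-\frac{t\eta\gamma}L\sum_k\beta_ks_k+O(t\eta^2).$$

With $t=L\eta\tau/\gamma$, Eq. 2 holds with $\Phi=-\Psi$. Apply Lemma 2. □

### 5.5 From a ruler to an algorithm

The next lemma brings a ruler to the exact population size and removes the influence of the reference point.

**Lemma 3.** *Consider a ruler with finite $L$, with $m\le\mu-d$ slots and excess at most $\lambda-\mu$. There are a set $Y^*\supseteq Y$ of λ points and a number $\kappa>0$ with the following property. Let $|t|\le t_0$, move each point of $T_tY^*$ by at most κ, and measure covered volumes from any reference point with all coordinates below $-1/\kappa$. Then the indices of an optimal μ-subset determine $t$ within error $t_0/M$.*

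**Proof:** Add $\mu-m$ *walls*: the points $w_i=L(\mathbf 1-e_i)$ for $1\le i\le d$, and the points $w_1+kL(e_d-e_1)$ for $1\le k\le\mu-m-d$. Complete the set with *dummies* $-k\mathbf 1$, $k=2,3,\dots$

The tilt fixes $w_2,\dots,w_d$. It gives $w_1+kL(e_d-e_1)$ the last coordinate $(k+1)(L+t)$, for $k\ge0$. It keeps all coordinates of the dummies negative, and it keeps $Y$ below $(1,\dots,1,2)$. Since $L\ge6$, each tilted wall is the only point that covers the open cube of side 3 of which it is the top corner.

A point covered by $T_tY$ escapes all walls exactly when its coordinates are positive. So all non-walls together add at most 2 to the volume covered by the walls.

For small κ, after the perturbation, each wall still has a private volume above 8, and the non-walls add less than 3. A μ-subset that misses some walls is then improved by exchanging non-walls for all the missing walls. So an optimal subset contains every wall.

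A set $S\subseteq Y$ adds $H(T_tS)+O(\kappa)$ to the walls, and dummies add nothing. The part of an optimal subset lying in $Y$ is therefore optimal for the ruler within $O(\kappa)$. By robustness, it confines $t$ to an interval of length $2t_0/M$. □

The ruler will only be used near a known instance, so we need an initial phase.

**Lemma 4.** *Let $2\le\mu<\lambda$ and $\delta>0$. There is a finite list of populations whose selection outcomes determine $a\in\mathcal F$ within δ, up to the order of the $a_i$.*

**Proof:** Consider the compact set of pairs $(a,a')\in\mathcal F^2$ at distance at least δ under every reordering. For such a pair, the two simplices differ. After exchanging $a$ and $a'$ if necessary, a hyperplane strictly separates some $a'_j$ from $P(a)$. It meets the interior of $D$.

Take interior points $x,y$ that are mirror images in this hyperplane, with $x$ on the side of $P(a)$. Under $a$, the point $x$ is strictly better than $y$ in all objectives. Under $a'$, the point $y$ is strictly better in objective $j$. Move $x$ slightly so that it is off the line $a_1a_2$. Then, under $a$, some short segment through $x$ has $f_1$ strictly increasing and $f_2$ strictly decreasing.

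Put μ points on this segment close to $x$, and $\lambda-\mu$ points close to $y$. Under $a$, the first group is the unique optimal subset. Under $a'$ it is not optimal, because $HV(\{x,y\})>HV(\{x\})$ and $\mu\ge2$. Both facts persist in a neighbourhood of $(a,a')$.

Finitely many such neighbourhoods cover the compact set. Submit the corresponding populations, and return any instance of $\mathcal F$ consistent with the outcomes. □

> **Algorithm 2.** Approximating the whole Pareto set with a ruler.
>
> Obtain an estimate $\bar a$ by Lemma 4, and choose two *stations* off its affine hull. Then repeat:
> 1. At each station, for each objective $i$ and each coordinate $k\ne i$, submit the offspring of Eq. 7 and decode the outcome by Lemma 3.
> 2. Correct the estimated directions from the stations to the optima.
> 3. Locate each optimum by triangulation, and propose the convex hull of these $d$ points.

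**Proof of Theorem 3:**

**Choice of the ruler.** Apply Propositions 1–3 with an odd $q\in[x,3x]$, where

$$(n,x)=\begin{cases}\big(\lfloor\frac14\log_5\mu\rfloor,\ \lambda^{1/4}\big)&d=2,\\ \big(\lfloor\sqrt\mu/6\rfloor,\ \sqrt{\lambda/\mu}\big)&d=3,\\ \big(\lfloor\mu/12\rfloor,\ \lambda/\mu\big)&d\ge4.\end{cases}$$

If $\mu_0$ is large enough, there are at most $\mu/2\le\mu-d$ slots, the excess is at most $\lambda/2\le\lambda-\mu$, and $M=q^n/2\ge9$. Moreover, $Nd/\log(M/3)=O(U)$ with an absolute constant. Make $L$ finite and take $Y^*$ from Lemma 3.

In the rest of the proof, implicit constants depend only on $\mathcal F,r,\mu,\lambda$. The number $\delta_0>0$ is sufficiently small in terms of these data.

**Stations.** Let $\bar c$ be the centroid of $\bar a$. Let $w$ be a unit vector orthogonal to the affine hull of $\bar a$; it exists because $N\ge d$. The stations are $\bar c+hw$ and $\bar c+2hw$. Here $h>0$ depends only on $\mathcal F$ and keeps them away from the boundary of $D$.

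At a station $x_0$, the vectors $\bar a_i-x_0$ are linearly independent. Choose an invertible matrix $B$ with $2B^\top(\bar a_i-x_0)=e_i$ for $i\le d$. By compactness, $B$ and $B^{-1}$ can be bounded uniformly.

Number the objectives so that $a_i$ is close to $\bar a_i$. This permutes the coordinates of $r$, which does not matter in Lemma 3. Write $2B^\top(a_i-x_0)=\sigma_i\gamma_i$, where the vector $\gamma_i$ has $i$-th coordinate $\gamma_{ii}=1$. Then

$$f_i(x_0)-f_i(x_0+Bz)=\sigma_i\langle\gamma_i,z\rangle-\|Bz\|^2.\tag{6}$$

We run the initial phase precisely enough that $\frac12\le\sigma_i\le2$ and $\|\gamma_i-e_i\|_\infty\le\delta_0$.

**One measurement.** Suppose that we know vectors $\hat\gamma_i$ with $\hat\gamma_{ii}=1$ and $\|\hat\gamma_i-\gamma_i\|_\infty\le\delta\le\delta_0$. Initially $\hat\gamma_i=e_i$ and $\delta=\delta_0$. Let $v_1,\dots,v_N$ be the basis dual to $\hat\gamma_1,\dots,\hat\gamma_d,e_{d+1},\dots,e_N$. Then $v_k=e_k+O(\delta_0)$ and $\langle\gamma_i,v_i\rangle=1+O(\delta)$. For $k\ne i$,

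$$\Delta_{ik}:=\langle\gamma_i,v_k\rangle=\langle\gamma_i-\hat\gamma_i,v_k\rangle=\gamma_{ik}-\hat\gamma_{ik}+O(\delta_0\delta).$$

For small $\delta_0$, the last error is at most $\delta/M$, and $|\Delta_{ik}|\le2\delta$.

We measure $\Delta_{ik}$ in one iteration. Permuting the first $d$ indices, assume that $i=d$, and that $k=1$ or $k>d$. With $\rho=\delta^2$, the offspring are the points

$$x_0+\rho B\Big[(y_1-L)v_k+\sqrt\delta\sum_{j<d}y_jv_j+\frac{2L\delta}{t_0}\,y_dv_d\Big],\qquad y\in Y^*.\tag{7}$$

For objective $j$, the value of Eq. 6 divided by $\sigma_j\rho$ is

$$\begin{cases}(1+\sqrt\delta)\,y_1-L+O(\delta)&\text{if }j=k=1,\\ \sqrt\delta\,y_j+O(\delta)&\text{if }j<d\text{ and }j\ne k,\\ \frac{2L\delta}{t_0}\big(y_d+t(1-y_1/L)\big)+O(\delta^{3/2})&\text{if }j=d,\end{cases}$$

where $t=-t_0\Delta_{dk}/(2\delta)\in[-t_0,t_0]$.

Increasing affine changes of these $d$ values, applied also to the reference point, preserve the optimal subsets. After such changes, the fitness vectors are $T_ty+O(\sqrt\delta)$. The coordinates of the reference point tend to $-\infty$ as $\delta\to0$, since $f_j(x_0)\le N<r_j$.

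For small $\delta_0$, the offspring are thus distinct points of $D$, and Lemma 3 applies. It gives $\Delta_{dk}$ within $2\delta/M$.

**Convergence.** Once all $\Delta_{ik}$ are measured, add each measured value to $\hat\gamma_{ik}$. The error bound δ becomes $3\delta/M$. For both stations together, this takes $2d(N-1)$ iterations.

The optimum $a_i$ lies on the line through $x_0$ with direction $B^{-\top}\gamma_i$. The lines from the two stations meet at an angle bounded away from zero, since $\bar a_i$ is bounded away from $\bar c$. Least squares on the estimated lines therefore gives each $a_i$ within $O(\delta)$. The convex hull of these estimates is within $O(\delta)$ of $P(a)$. Hence

$$n_\varepsilon\le\frac{2Nd}{\log(M/3)}\log\frac1\varepsilon+C'.\qquad\square$$

**Remark:** The same bound holds for $(\mu+\lambda)$-ES if ε is given in advance and $\mathcal F$ is a sufficiently small ball, so that no initial phase is needed. Make all measurements at the farther station first; the nearer one is strictly better in every objective. Use a single value of ρ, and at iteration $g$ add $C_1g\mathbf 1$ to the bracket in Eq. 7, with $C_1$ a large constant. If ρ is small enough in terms of ε, the quadratic term in Eq. 6 stays negligible, and the addition only translates the ruler. Since $\langle\gamma_j,\mathbf 1\rangle\ge\frac12$, all older points then have normalized coordinates below $-1$. They act as dummies in Lemma 3.

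## 6. CONCLUSIONS AND DISCUSSION

The benefit of a large population depends on the selection rule and on the number of conflicting objectives. With the crowding distance, the speed-up is at most logarithmic, as with one objective. With exact hypervolume selection, fixed $N$ and $\lambda\ge\mu^{1+c}$, this logarithm is multiplied by $\log\mu$, $\sqrt\mu$ or μ, for two, three or at least four objectives. In particular, for $d\ge4$ and the population sizes of Table 1, no argument can improve the general selection-based $(\mu,\lambda)$ bound of [13] for Hausdorff convergence by more than a constant factor.

Propositions 1 and 2 also bear on the choice of the reference point, whose influence is studied in [8]. Moving it along a line can make $2^{\Omega(\sqrt\lambda)}$ different subsets of a fixed λ-point set optimal in dimension three, and $2^{\Omega(\lambda)}$ in dimension four.

Algorithm 2 is a proof device. It needs exact arithmetic, and its constant $C'$, obtained by compactness, may be very large. Several questions remain open:

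- For $d=3$ and $\lambda=2\mu$, the best rate lies between $\sqrt\lambda$ and $\sqrt\lambda\log\lambda$, up to constants.
- For $d=2,3$, the dependence on $N$ is not determined.
- Many implementations remove the least contributor greedily. Our upper bounds do not cover this rule.
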